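\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sb}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ind}{\underline{N}}
\newcommand{\dfn}{\doteq}
\DeclareMathOperator{\img}{img}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{A short proof of the Haimovich--Braslavsky transversality theorem\\
on feedback stabilisation of switching systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns simultaneous triangularisation by feedback of a
discrete-time switching linear system with controllable subsystems.
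Haimovich and Braslavsky proved that if certain subspaces of the input
images are transverse, with codimensions adding up to at most the state
dimension, then the structural condition for common eigenvector
assignment holds at every iteration of their design algorithm. We give
a short and elementary proof of this theorem. The hypothesis makes one
linear map surjective, surjectivity passes to quotients, and a dimension
count gives the conclusion. The proof needs neither controllability
indices nor an induction over subfamilies of subspaces.
\end{abstract}

\section{INTRODUCTION}

This paper deals with state feedback for discrete-time switching linear
systems whose switching signal is arbitrary but measured. Stable
matrices that are triangular in a common basis, or equivalently that
generate a solvable Lie algebra, have a common quadratic Lyapunov
function (CQLF) \cite{Lib03}. One way to stabilise a switching system is
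therefore to produce such a basis by feedback.

Haimovich, Braslavsky and Felicioni \cite{HBF11} gave an algorithm for
this purpose. Each iteration assigns a common eigenvector to the
subsystems and then removes its direction from the state space. An
inequality between ranks and dimensions, called the structural
condition, ensures that the eigenvector exists whichever eigenvalues are
requested. The ranks may drop along the way, so the condition may hold at
first and fail later.

Haimovich and Braslavsky \cite[Theorem~2]{HB11} ruled out this failure
for controllable subsystems, under a transversality hypothesis and a
dimension inequality on the initial data. Their proof expresses the
dimensions of the relevant subspaces through controllability indices,
and follows these indices from one iteration to the next by a basis
exchange. It then restores transversality by a second induction, on the
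size of a subfamily, and treats the dimension inequality separately.

Generic stabilisability by this method is also the subject of the
journal article \cite{HB13}, and Haimovich \cite{Hai16} went on to study
genericity together with arbitrary eigenvalue assignment. Honecker et
al.\ \cite{HGWTR23} treat the related problem of simultaneous
diagonalisation by feedback. We know \cite{HB13,Hai16} only through
abstracts and the account in \cite{HGWTR23}, so our comparisons of proofs
refer to \cite{HB11}.

In the present paper, we prove Theorem~2 of \cite{HB11} with its original
hypotheses and conclusion. We replace transversality and the dimension
inequality by the surjectivity of a single map. This way of expressing
general position is standard, being the linear form of the conclusion of
the Chinese remainder theorem. Our contribution is to use it as the
induction hypothesis, which makes it unnecessary to know how any subspace
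changes dimension. The proof is self-contained, and the steps that it
shares with \cite{HB11} are identified in Section~\ref{sec:main}.

\medskip\noindent
\textbf{Notation.} We write $\Ind=\{1,\dots,N\}$, and the index $i$
always ranges over $\Ind$. A prime denotes transposition, $\img$ and
$\ker$ denote image and kernel, and $\codim$ denotes codimension in the
ambient space. Inclusions need not be strict.

\section{PROBLEM FORMULATION}
\label{sec:problem}

Let $A_i\in\R^{n\times n}$, let $B_i\in\R^{n\times m_i}$ have rank $m_i$,
and consider the system and feedback law
\[
  x_{k+1}=A_{i(k)}x_k+B_{i(k)}u_k,\qquad u_k=K_{i(k)}x_k,
\]
where $i(k)\in\Ind$ is arbitrary. As in \cite{HB11}, each pair
$(A_i,B_i)$ is assumed to be \emph{controllable}: no proper
$A_i$-invariant subspace contains $\img B_i$. The design goal, in the
terminology of \cite{HB11}, is the following.

\begin{Definition}[SLASF]
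The system is \emph{SLASF} (Solvable Lie Algebra with Stability by
Feedback) if, for some real $K_i$, the matrices $A_i+B_iK_i$ have
spectral radius less than $1$ and generate a solvable Lie algebra.
\end{Definition}

It is enough to make the matrices $A_i+B_iK_i$ upper triangular in one
basis, with diagonal entries in $(-1,1)$. A CQLF then comes from the
usual scaling: for small $\varepsilon>0$, the further change of basis
$\diag(1,\varepsilon,\dots,\varepsilon^{n-1})$ turns all of them into
strict Euclidean contractions.

\section{PREVIOUS RESULTS}
\label{sec:previous}

This section describes the method of \cite{HBF11,HB11}. Following
\cite{HB11}, we assign real eigenvalues, so that all matrices are real.

\subsection{The Algorithm}
\label{sec:algorithm}

Put $n_\ell\dfn n-\ell+1$ and $\X_\ell\dfn\R^{n_\ell}$, and start from
$A_i^1=A_i$, $B_i^1=B_i$. Iteration $\ell=1,\dots,n$ has two steps.
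\begin{enumerate}
\item \emph{Assignment.} Choose $\lambda_i^\ell\in(-1,1)$, a unit vector
  $v_\ell\in\X_\ell$ and matrices $F_i^\ell$ such that
  \begin{equation}\label{eq:eig}
    (A_i^\ell+B_i^\ell F_i^\ell)v_\ell=\lambda_i^\ell v_\ell
    \qquad\text{for all }i.
  \end{equation}
\item \emph{Reduction.} If $\ell<n$, choose a matrix $P_\ell$ whose rows
  form an orthonormal basis of $v_\ell^\perp$, and set
  \begin{equation}\label{eq:red}
    A_i^{\ell+1}=P_\ell(A_i^\ell+B_i^\ell F_i^\ell)P_\ell',
    \qquad B_i^{\ell+1}=P_\ell B_i^\ell .
  \end{equation}
\end{enumerate}
The matrix $P_\ell$ is called $U_{\ell+1}^*$ in \cite{HB11}. It maps
$\X_\ell$ onto $\X_{\ell+1}$, and it satisfies $P_\ell v_\ell=0$,
$P_\ell P_\ell'=I$ and $P_\ell'P_\ell=I-v_\ell v_\ell'$.

If all $n$ iterations are completed, the output is $K_i=G_i^1$, where
$G_i^n=F_i^n$ and $G_i^\ell=F_i^\ell+G_i^{\ell+1}P_\ell$ for $\ell<n$. In
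the orthonormal basis $[v_\ell,P_\ell']$, the matrix
$A_i^\ell+B_i^\ell G_i^\ell$ becomes
\[
  \begin{bmatrix}
    \lambda_i^\ell & *\\
    0 & A_i^{\ell+1}+B_i^{\ell+1}G_i^{\ell+1}
  \end{bmatrix}.
\]
By descending induction on $\ell$, the matrices $A_i+B_iK_i$ are upper
triangular in one basis, with diagonals
$(\lambda_i^1,\dots,\lambda_i^n)$. The system is then SLASF.

\subsection{The Structural Condition}

Let $\B_i^\ell\dfn\img B_i^\ell$. The \emph{structural condition} at
iteration $\ell$ is $p_\ell>0$, where
\begin{equation}\label{eq:p}
  p_\ell\dfn n_\ell+\sum_i\rank B_i^\ell-Nn_\ell
  =n_\ell-\sum_i\codim\B_i^\ell .
\end{equation}

\begin{Lemma}[\cite{HBF11,HB11}]\label{lem:assign}
If $p_\ell>0$, then \eqref{eq:eig} can be satisfied for any prescribed
real numbers $\lambda_i^\ell$.
\end{Lemma}

\begin{proof}
The requirements $(\lambda_i^\ell I-A_i^\ell)v\in\B_i^\ell$ amount to
$\sum_i\codim\B_i^\ell<n_\ell$ homogeneous linear equations in $v$. Take
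a unit solution $v_\ell$, write
$(\lambda_i^\ell I-A_i^\ell)v_\ell=B_i^\ell w_i$, and put
$F_i^\ell=w_iv_\ell'$.
\end{proof}

\section{MAIN RESULTS}
\label{sec:main}

Section~\ref{sec:transverse} introduces the hypotheses of the theorem.
Section~\ref{sec:generic} proves that they give $p_\ell>0$ at every
iteration, and then draws the consequence for generic systems.

\subsection{Transversality of Subspaces}
\label{sec:transverse}

\begin{Definition}[Transverse]
A family $(\Sb_i)_{i\in\Ind}$ of subspaces of $\R^n$ is
\emph{transverse} if each subfamily has an intersection of the least
dimension, and a sum of the greatest dimension, that the dimensions of
its members allow.
\end{Definition}

The codimension of an intersection is at most $n$, and at most the sum of
the codimensions. Suitable coordinate subspaces attain the smaller of
these bounds. A transverse family therefore satisfies
\begin{equation}\label{eq:trans}
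  \codim\bigcap_i\Sb_i=\min\Bigl\{n,\ \sum_i\codim\Sb_i\Bigr\}.
\end{equation}

The theorem involves the subspaces and integers
\begin{equation}\label{eq:S}
  \Sb_i^\ell\dfn\{s\in\B_i^\ell: A_i^\ell s\in\B_i^\ell\},
  \qquad q_\ell\dfn n_\ell-\sum_i\codim\Sb_i^\ell .
\end{equation}
In \cite{HB11}, $\Sb_i^\ell$ is introduced as the set of
$s\in\B_i^\ell$ with $(A_i^\ell+B_i^\ell F)s=\lambda s$ for some $F$ and
some $|\lambda|<1$. As noted there, this is the same set. Indeed, that
equation puts $A_i^\ell s$ in $\B_i^\ell$. Conversely, if
$A_i^\ell s\in\B_i^\ell$, we can take $\lambda=0$ and any $F$ with
$B_i^\ell Fs=-A_i^\ell s$.

\subsection{Genericity of the SLASF Property}
\label{sec:generic}

We state the theorem first. Its proof uses one lemma on the reduction
step.

\begin{Theorem}[{\cite[Theorem~2]{HB11}}]\label{thm:main}
Suppose that every $(A_i,B_i)$ is controllable, that
$(\Sb_i^1)_{i\in\Ind}$ is transverse, and that $q_1\ge0$. Then $p_\ell>0$
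for $\ell=1,\dots,n$, whatever choices are made in the algorithm. In
particular, the system is SLASF.
\end{Theorem}

\begin{Lemma}\label{lem:step}
Suppose that \eqref{eq:eig} and \eqref{eq:red} hold. Then
$P_\ell\Sb_i^\ell\subset\Sb_i^{\ell+1}$. If $(A_i^\ell,B_i^\ell)$ is
controllable, so is $(A_i^{\ell+1},B_i^{\ell+1})$.
\end{Lemma}

\begin{proof}
Drop the indices $i,\ell$, and mark iteration $\ell+1$ by $+$. Since
$P'P=I-vv'$ and $P(A+BF)v=\lambda Pv=0$, we have
\begin{equation}\label{eq:inter}
  A^+P=P(A+BF)=PA+B^+F,\qquad \B^+=P\B .
\end{equation}
If $s$ and $As$ lie in $\B$, then $Ps$ and $A^+Ps=PAs+B^+Fs$ lie in
$\B^+$. This proves the inclusion.

Let $\V\supset\B^+$ be an $A^+$-invariant subspace. Its preimage under
$P$ contains $\B$, and is $A$-invariant because $PAx=A^+Px-B^+Fx$. If
$(A,B)$ is controllable, this preimage is the whole space. As $P$ is
onto, $\V$ is then the whole space too.
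\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the linear map
\[
  \Phi_\ell:\X_\ell\to\prod_i\bigl(\X_\ell/\Sb_i^\ell\bigr),
  \qquad x\mapsto(x+\Sb_1^\ell,\dots,x+\Sb_N^\ell).
\]
We claim that at every iteration reached by the algorithm, $\Phi_\ell$ is
onto and all the pairs $(A_i^\ell,B_i^\ell)$ are controllable.
Controllability follows from Lemma~\ref{lem:step}.

The kernel of $\Phi_1$ is $\bigcap_i\Sb_i^1$. By \eqref{eq:trans} and
$q_1\ge0$, the rank of $\Phi_1$ is $\sum_i\codim\Sb_i^1$, so $\Phi_1$ is
onto. Now let $\Phi_\ell$ be onto, and take any
$y_1,\dots,y_N\in\X_{\ell+1}$. Write $y_i=P_\ell x_i$, and choose $x$
with $x-x_i\in\Sb_i^\ell$ for all $i$. By Lemma~\ref{lem:step},
\[
  P_\ell x-y_i\in P_\ell\Sb_i^\ell\subset\Sb_i^{\ell+1}
  \qquad\text{for all }i.
\]
Thus $\Phi_{\ell+1}$ is onto, and the claim follows.

Surjectivity of $\Phi_\ell$ gives $q_\ell\ge0$, and the inclusions
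$\Sb_i^\ell\subset\B_i^\ell$ give $p_\ell\ge q_\ell$. If one of these
inclusions is strict, then $p_\ell>0$. Otherwise every $\B_i^\ell$ is
$A_i^\ell$-invariant by \eqref{eq:S}, hence equal to $\X_\ell$ by
controllability, and $p_\ell=n_\ell>0$. By Lemma~\ref{lem:assign}, every
iteration that is reached can be carried out, so all $n$ are completed.
\end{proof}

The final dimension count is taken from \cite{HB11}. The two assertions
of Lemma~\ref{lem:step} are part of \cite[Lemma~6]{HB11}, where they are
derived from the evolution of the controllability indices. The second is
also the classical fact that controllability survives feedback and
passage to a quotient \cite{Won85}.

The saving comes from $\Phi_\ell$. Its surjectivity survives both
projecting the subspaces and enlarging them, so the inclusion in
Lemma~\ref{lem:step} is all we need to know about $\Sb_i^{\ell+1}$. This
removes from the proof in \cite{HB11} the criterion for extending a
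transverse family (Lemma~3(d) there), the formula for $\dim\Sb_i^\ell$
(Lemma~5), the basis exchange (Lemma~6), the induction over subfamilies,
and the separate treatment of the case $q_\ell=0$.

For completeness, we also prove the genericity statement that
\cite{HB11} draws from the theorem. Controllability indices are not
needed here either.

\begin{Corollary}\label{cor:generic}
Fix dimensions $1\le m_i\le n$ with $2\sum_i(n-m_i)\le n$. For all data
$(A_i,B_i)_{i\in\Ind}$ outside the zero set of a nonzero polynomial, the
hypotheses of Theorem~\ref{thm:main} hold, and hence the system is SLASF.
\end{Corollary}

\begin{proof}
Full column rank and controllability hold wherever the nonzero
polynomials $\det B_i'B_i$ and $\det[b_i,A_ib_i,\dots,A_i^{n-1}b_i]$ do
not vanish, where $b_i$ is the first column of $B_i$. Form $2N$ matrices
$D_i,E_i$, with $n-m_i$ rows each, from pairwise disjoint sets of rows of
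the $n\times n$ identity. Put
\[
  C_i=D_i\bigl(I-B_i(B_i'B_i)^{-1}B_i'\bigr),\qquad
  M_i=\begin{bmatrix}C_i\\ C_iA_i\end{bmatrix},
\]
and stack $M_1,\dots,M_N$ into one matrix $M$. If $\img B_i=\ker D_i$ and
$A_i=D_i'E_i$, then $C_i=D_i$ and $C_iA_i=E_i$, so $MM'=I$. Hence
$\det MM'$ is a nonzero rational function of the data.

Where this function is defined and nonzero, the rows of $M$ are
independent. Since $C_iB_i=0$, we then have $\ker C_i=\img B_i$, so
$\Sb_i^1=\ker M_i$ and $q_1=n-2\sum_i(n-m_i)\ge0$. Independence of the
rows also shows that codimensions add in the intersection of any
subfamily, and that $\Sb_i^1+\Sb_j^1=\R^n$ for $i\ne j$. The family is
therefore transverse.
\end{proof}

For instance, the dimensions $N=2$, $n=6$, $m_1=4$, $m_2=5$ considered in
\cite{HB11} meet the condition of Corollary~\ref{cor:generic} with
equality.

\section{CONCLUSIONS}

We have reproved the theorem of Haimovich and Braslavsky: for
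controllable subsystems, transversality of the subspaces $\Sb_i^1$ and
the inequality $q_1\ge0$ guarantee the structural condition throughout
the triangularisation algorithm. The argument rests on the identity
\eqref{eq:inter}, which exhibits each reduction as a quotient up to
feedback. Controllability and the surjectivity of $\Phi_\ell$ both pass
to this quotient, and together they force $p_\ell>0$.

\end{document}
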